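# Kolmogorov Widths Determine the Regret of Structured SVMs Trained in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to universal constants, the best hinge regret of a one-pass structured SVM for every bounded, convex and symmetric set of feature differences in a Hilbert space. The answer depends only on the Kolmogorov widths $d_0\ge d_1\ge\dots$ of that set. Against weight vectors of norm $B$, the bound of Bordes, Usunier and Bottou gives an average regret of $\sqrt{B^2d_0^2/n}$. For costs in $[0,1]$, we replace $B^2d_0^2$ by the largest integer $\kappa$ with $\kappa^2\le B^2\sum_{m<\kappa}d_m^2$, and we prove a matching lower bound. For general costs, we find the optimal joint dependence on the horizon and on the loss of the comparator. The upper bounds come from a deterministic dual solver that makes one inference call per example and does not use the widths.

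## 1 Introduction

A sequence labeller assigns a label to each token of its input. When it is trained as a support vector machine, every visit to a training sequence calls an inference routine, so it is desirable to visit each sequence once. The price of this restriction is measured by the *regret*, the amount by which the mean hinge loss suffered during the pass exceeds that of a fixed weight vector $u$.

Bordes, Usunier and Bottou [1], extending the primal-dual analysis of [2], proved that their OLaRank solver satisfies

$$\mathrm{regret}(n,u)\le\frac{\|u\|^2}{2nC}+\frac{\rho C}{2}.\tag{1}$$

Here $C$ is the SVM parameter and $\rho$ bounds the squared norms of the feature differences. For $\|u\|\le B$, the best $C$ gives $R/\sqrt n$, where $R=B\sqrt\rho$. They suggested that revisiting old dual coefficients should lower the regret, but left this unproved. Refined analyses of implicit updates [3] give data-dependent gains with the same worst case. Finite surrogate regret bounds [4,5] concern another quantity, since they charge the learner its task loss.

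Recent results improve on (1) in a finite dimension $D$. For online inverse optimization, where the comparator has zero loss, the cumulative regret was brought to $O(D)$ [6,7], then to the optimal $O(\sqrt D)$ [8], and then to $O(\sqrt D)$ in polynomial time by Gupta et al. [9]. Sakaue [10] gives minimax-optimal small-loss bounds, free of the horizon, for nonsmooth convex losses in finite dimension. The last two works are the closest to ours. However, sequence labellers have very many features, and infinitely many with a nonlinear kernel. Bounds expressed through the dimension or the rank then add little to (1).

In this paper, we identify the quantity that governs the regret in any feature space. We give a dual solver that nearly retains (1) and also satisfies a bound in terms of Kolmogorov widths (theorem 1). We show that the resulting rates are optimal for each bounded, convex and symmetric feature set separately, with no logarithmic gap (theorems 2 and 3). In particular, the cumulative regret against comparators of bounded total loss can be kept bounded if and only if the widths are square summable. This covers Gaussian kernels on bounded domains. We also show that OLaRank cannot attain these rates, however much it reprocesses.

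The solver builds on the revocable metric of [9]. The new ingredients are a loss-dependent rule that realizes this metric inside the SVM dual, a width inequality that replaces the trace potential of [9], and lower bounds for every feature set.

## 2 Representation and Inference

Feature vectors belong to a real Hilbert space. We write $[x]_+=\max(x,0)$, and $zz^\top$ for the operator $w\mapsto\langle z,w\rangle z$. The symbol $\asymp$ denotes equality up to constant factors.

### 2.1 Patterns and Losses

Example $i$ consists of a pattern $p_i$, a finite set of candidate classes, and a true class $c_i$. The costs satisfy $\Delta(c_i,c)\ge0$ and $\Delta(c_i,c_i)=0$. The hinge loss is

$$\ell_i(w)=\max_c\ \big\{\Delta(c_i,c)-\langle w,\Phi(p_i,c_i)-\Phi(p_i,c)\rangle\big\}\ \ge0 .$$

We call the vectors $\Phi(p_i,c_i)-\Phi(p_i,c)$ *feature differences*. This covers both training problems of [1]: classes are label sequences for exact inference, and single labels for greedy inference.

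An online algorithm chooses $w_i$ before seeing example $i$. We set

$$\lambda_i=\ell_i(w_i),\qquad S=\sum_{i=1}^n\lambda_i,\qquad L(u)=\sum_{i=1}^n\ell_i(u).$$

We work with the cumulative regret $S-L(u)=n\cdot\mathrm{regret}(n,u)$.

One call to loss-augmented inference returns a class $c_i^*$ that attains $\ell_i(w_i)$. Let $\Delta_i$ be its cost and $z_i$ its feature difference. Then $\|z_i\|^2\le\rho$, and

$$\lambda_i=\Delta_i-\langle w_i,z_i\rangle,\qquad \ell_i(u)\ge[\Delta_i-\langle u,z_i\rangle]_+\quad\text{for all }u.\tag{2}$$

### 2.2 Widths

The *Kolmogorov widths* of a nonempty bounded set $Z$ are

$$d_m=\inf_{\dim V\le m}\ \sup_{z\in Z}\ \mathrm{dist}(z,V),\qquad m=0,1,\dots,$$

where $V$ ranges over linear subspaces. They are nonincreasing, and $d_0=\sup_{z\in Z}\|z\|$. They do not change when $Z$ is replaced by its convex symmetric hull. For integers $k,N\ge1$ and real $t\ge0$, define

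$$W_k=\sum_{m<k}d_m^2,\qquad E(t)=\sum_{m\ge0}[d_m^2-t]_+,\qquad T_N=\sum_{i=0}^{n-1}d_{\lfloor i/N\rfloor}^2 .$$

## 3 Training

We keep one coefficient $\alpha_j\in[0,C]$ per example and consider

$$\mathcal D(\alpha)=\sum_j\alpha_j\Delta_j-\frac12\|w\|^2,\qquad w=\sum_j\alpha_jz_j .\tag{3}$$

This is the dual objective of [1] at the feasible point $\beta_j^{c_j}=\alpha_j$, $\beta_j^{c_j^*}=-\alpha_j$. The inequality $-\frac12\|w\|^2\le\frac12\|u\|^2-\langle u,w\rangle$ and (2) give weak duality:

$$\mathcal D(\alpha)\le\frac12\|u\|^2+C\,L(u)\qquad\text{for all }u.\tag{4}$$

## 4 Online Optimization

We call the solver ELaRank, for Elastic LaRank. Besides $C$, it uses a constant $\theta\in(0,1/3]$. The value $\theta=1/3$ gives all the optimal rates.

### 4.1 Building Blocks

Each past example is *active* or *frozen*. A frozen coefficient never changes. An active example $j$ has a rest value $\bar\alpha_j$, a range $h_j>0$ and a weight $a_j>0$. The active set is denoted by $A$. For $J\subseteq A$, let

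$$H_J=I+\sum_{j\in J}a_jz_jz_j^\top .$$

There are three operations.

- **Push** raises the new coefficient $\alpha_i=s$ from zero and moves the active coefficients at the rates
$$\frac{d\alpha_j}{ds}=-a_j\langle z_j,H_A^{-1}z_i\rangle .$$
Let $e(s)=\langle w(s)-w_i,z_i\rangle$ be the margin gained. The operation stops when
$$(C-s)\lambda_i=\theta C\,e(s).\tag{5}$$
- **Freeze** removes $j$ from $A$ as soon as $|\alpha_j-\bar\alpha_j|=h_j$. Push then continues with the smaller set.
- **Activate** takes the final value $s$ of Push, adds $i$ to $A$, and sets
$$\bar\alpha_i=s,\quad e_i=e(s),\quad\gamma_i=1-\frac sC=\frac{\theta e_i}{\lambda_i},\quad h_i=\frac{\bar\alpha_i\gamma_i}{2},\quad a_i=\frac{h_i^2}{2Ce_i}.\tag{6}$$

During Push we have $dw/ds=z_i-(H_A-I)H_A^{-1}z_i$, so

$$\frac{dw}{ds}=H_A^{-1}z_i,\qquad d\alpha_j=-a_j\langle z_j,dw\rangle\quad(j\in A).\tag{7}$$

Moving along $H_A^{-1}z_i$, and deleting a term of the metric once $w$ has travelled far enough, is the mechanism of [9]. We also take from [9] the idea that a deleted term pays for its own step, so that only surviving terms need counting. Piecewise linear dual paths appear earlier in incremental SVM training [11].

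### 4.2 Scheduling

Initially $\alpha=0$ and $A=\emptyset$. Round $i$ starts with one inference call. If $\lambda_i=0$, the example is frozen at $\alpha_i=0$. If $\lambda_i>0$ and $z_i=0$, it is frozen at $\alpha_i=C$. Otherwise we run Push and then Activate. The resulting $w$ is $w_{i+1}$.

The path of Push is polygonal and turns only when an example is frozen. The slope $e'(s)=\langle z_i,H_A^{-1}z_i\rangle$ lies in $(0,\rho]$ and cannot decrease when $A$ shrinks. Thus $e$ is convex and strictly increasing, and (5) is reached at a unique $s\in(0,C)$. Since $h_i\le\min(\bar\alpha_i,C-\bar\alpha_i)$, all coefficients remain in $[0,C]$.

Only kernel values are needed. By (7), the rates are

$$\frac{d\alpha_A}{ds}=-\big(\mathrm{diag}(1/a_j)+K_A\big)^{-1}\big(\langle z_j,z_i\rangle\big)_{j\in A},$$

where $K_A$ is the Gram matrix of the active vectors. The inverse can be updated in $O(|A|^2)$ operations per insertion or deletion, and the whole run has at most $2n$ segments. It therefore takes $n$ inference calls, $O(n^2)$ inner products and $O(n^3)$ further arithmetic operations.

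## 5 Theoretical Analysis

We first bound the regret by a sum over the examples that are still active after round $n$. We then bound this sum by widths and prove matching lower bounds. From now on, $A$ is the final active set.

### 5.1 Dual Guarantee

**Proposition 1.** *For every $u$,*

$$S-L(u)\le\frac{\|u\|^2}{2C}+\frac{1+3\theta}{2}\sum_{j\in A}e_j .$$

*Proof.* The vector $\alpha$ follows a polygonal path from zero. Its final dual value is therefore $\sum_j\mathcal D_j$, where $\mathcal D_j$ is the integral along this path of

$$\frac{\partial\mathcal D}{\partial\alpha_j}\,d\alpha_j=\big(\lambda_j-\langle w-w_j,z_j\rangle\big)\,d\alpha_j .$$

An example frozen on arrival has $\mathcal D_j=C\lambda_j$. Consider any other example, and omit the index $j$ from its scalar parameters.

By convexity of $e(s)$, round $j$ contributes at least $\bar\alpha\lambda-\bar\alpha e/2$ to $\mathcal D_j$. Afterwards, put $\delta=\bar\alpha-\alpha_j$. While the example is active, (7) gives $\delta=a\langle w-w_{j+1},z_j\rangle$, so the partial derivative equals $\lambda-e-\delta/a$. Integrating up to the final value of $\delta$ and using (5), we get

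$$C\lambda-\mathcal D_j\le\theta Ce+\frac{\bar\alpha e}{2}+(\lambda-e)\delta-\frac{\delta^2}{2a}.$$

If $0\le\delta\le h$, then $(\lambda-e)\delta\le\lambda h=\theta\bar\alpha e/2$. If $-h\le\delta<0$, then $(\lambda-e)\delta\le eh$, and $\bar\alpha e/2+eh=(1-\gamma^2)Ce/2$. In both cases,

$$C\lambda-\mathcal D_j\le\frac{1+3\theta}{2}\,Ce-\frac{\delta^2}{2a}.$$

If the example has been frozen, then $\delta^2/(2a)=h^2/(2a)=Ce$, and the right side is nonpositive. Sum over $j$ and apply (4). ∎

### 5.2 Width Guarantee

For $j\in A$, let $v_j=e_j/\bar\alpha_j$ be the mean slope of $e(s)$ in round $j$. By (6),

$$\omega_j:=a_jv_j=\frac{\bar\alpha_j\gamma_j^2}{8C}=\frac{(1-\gamma_j)\gamma_j^2}{8}\le\frac1{54}.\tag{8}$$

**Proposition 2.** *Let $Z$ be any nonempty bounded set, and let $q_j=\mathrm{dist}(z_j,Z)^2$. For every $t\ge0$,*

$$\sum_{j\in A}\omega_j\,[v_j-6(t+q_j)]_+\le43\,E(t).$$

The proof uses log-determinants. These are standard in second-order online learning [12], and determinants also serve to compare greedy approximation errors with widths [13]. To avoid a logarithmic loss, we use a separate determinant for each level of $v_j$ and integrate over the levels.

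*Proof.* Assume $E(t)<\infty$ and fix $s>t$. Let

$$J=\{j\in A: v_j>6(s+q_j)\},\qquad\Omega(s)=\sum_{j\in J}\omega_j,\qquad\nu(s)=\#\{m:d_m^2\ge s\}<\infty .$$

*A lower bound on the determinant.* For $j\in J$, all members of $J_{<j}=\{l\in J:l<j\}$ were active throughout round $j$. Every slope in that round is thus at most $\langle z_j,H_{J_{<j}}^{-1}z_j\rangle$, and so is $v_j$. The matrix determinant lemma and (8) give

$$\ln\det H_J=\sum_{j\in J}\ln\big(1+a_j\langle z_j,H_{J_{<j}}^{-1}z_j\rangle\big)\ge\sum_{j\in J}\ln(1+\omega_j)\ge\frac{107}{108}\,\Omega(s).\tag{9}$$

*An ellipsoid containing $Z$.* For each $l\ge0$ we have $d_{\nu(4^ls)}^2<4^ls$. Hence there is a subspace $V_l$ of dimension at most $\nu(4^ls)$ such that $\mathrm{dist}(z,V_l)^2\le4^ls$ on $Z$. Only finitely many $V_l$ are nonzero. Let $P_l$ be the orthogonal projection onto $V_l+V_{l+1}+\cdots$. These spaces are nested, so the $P_l$ commute. Define

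$$M=7^{\sum_lP_l}\succeq I .$$

Its determinant satisfies

$$\ln\det M=\ln7\sum_l\mathrm{rank}\,P_l\le\ln7\sum_{l\ge0}(l+1)\,\nu(4^ls).\tag{10}$$

We also have $M^{-1}=\frac67\sum_{l\ge0}7^{-l}(I-P_l)$. Indeed, both sides multiply by $7^{-k}$ any vector that is fixed by $P_0,\dots,P_{k-1}$ and annihilated by $P_k$. Consequently, for $z\in Z$,

$$\langle z,M^{-1}z\rangle\le\frac67\sum_{l\ge0}(4/7)^l\,s=2s .$$

Since $M^{-1}\preceq I$, the triangle inequality gives, for $j\in J$,

$$\langle z_j,M^{-1}z_j\rangle\le(\sqrt{2s}+\sqrt{q_j})^2\le3(s+q_j)\le v_j/2 .$$

*An upper bound on the determinant.* Both $M$ and $H_J$ are the identity on the orthogonal complement of a common finite-dimensional subspace. On that subspace, apply $\ln\det X\le\mathrm{tr}(X-I)$ to $X=M^{-1/2}H_JM^{-1/2}$:

$$\ln\det H_J-\ln\det M\le\mathrm{tr}(M^{-1}-I)+\sum_{j\in J}a_j\langle z_j,M^{-1}z_j\rangle\le\frac{\Omega(s)}2 .$$

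Together with (9), this yields $\Omega(s)\le\frac{108}{53}\ln\det M$.

*Integration.* The sum in the proposition equals $6\int_t^\infty\Omega(s)\,ds$. Moreover,

$$\int_t^\infty\nu(4^ls)\,ds=\sum_m[4^{-l}d_m^2-t]_+\le4^{-l}E(t).$$

By (10) and $\sum_l(l+1)4^{-l}=16/9$, the sum is at most $6\cdot\frac{108}{53}\cdot\frac{16}{9}\cdot\ln7\cdot E(t)\le43E(t)$. ∎

### 5.3 Regret Bound

**Theorem 1.** *On every sequence of examples and for every $u$, ELaRank satisfies*

$$S-L(u)\le\frac{\|u\|^2}{2C}+(1+3\theta)\frac{\rho Cn}{2}.\tag{11}$$

*Simultaneously, for every nonempty bounded set $Z$, every $t\ge0$ and every $\eta>0$,*

$$S-L(u)\le\frac{\|u\|^2}{2C}+\eta S+6C\Big(nt+\sum_{i=1}^n\mathrm{dist}(z_i,Z)^2\Big)+\frac{51\,C\,E(t)}{\theta^2\eta^2}.\tag{12}$$

*Proof.* Inequality (11) follows from proposition 1 and $e_j\le\rho C$.

For (12), put $f_j=\bar\alpha_j[v_j-6(t+q_j)]_+$ for $j\in A$. Then

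$$f_j\le e_j\le f_j+6C(t+q_j).$$

By (8) and proposition 2, $\sum_{j\in A}\gamma_j^2f_j\le344\,C\,E(t)$.

The arithmetic-geometric mean inequality gives $1\le1/y+4y^2/27$ for all $y>0$. Take $y=e_j/(\eta\lambda_j)=\gamma_j/(\theta\eta)$ and multiply by $f_j$. Since $f_j\le e_j$, we obtain

$$f_j\le\eta\lambda_j+\frac{4\gamma_j^2f_j}{27\,\theta^2\eta^2}.$$

Hence $\sum_{j\in A}f_j\le\eta S+51\,C\,E(t)/(\theta\eta)^2$. Proposition 1 concludes the proof, because $(1+3\theta)/2\le1$. ∎

**Application.** The following form is convenient when the feature differences lie in $Z$.

**Corollary 1.** *Let $\theta=1/3$ and suppose that all $z_i$ belong to $Z$. For every $u$ and every integer $N\ge1$,*

$$S-L(u)\le\frac{\|u\|^2}{C}+\frac{L(u)}{\sqrt N}+3672\,C\,T_N .$$

*If $d_0>0$, $\|u\|\le B$ and $C=B/(61\sqrt{T_N})$, the right side is at most $L(u)/\sqrt N+122B\sqrt{T_N}$.*

*Proof.* Take $t=d^2_{\lfloor(n-1)/N\rfloor}$, for which $T_N=nt+NE(t)$. Take $\eta=1/(1+\sqrt N)$, for which $\eta^{-2}\le4N$. Then (12) gives

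$$(1-\eta)S\le L(u)+\frac{\|u\|^2}{2C}+1836\,C\,T_N .$$

Multiply by $1/(1-\eta)=1+1/\sqrt N\le2$. ∎

**Interpretation.** Bound (11) approaches (1) as $\theta\to0$. In (12), the set $Z$ and the numbers $t,\eta$ may be chosen after the pass, since the algorithm does not use them. Bound (1) charges every example the full squared radius. Corollary 1 charges the first $N$ examples $d_0^2$, the next $N$ examples $d_1^2$, and so on.

### 5.4 Optimality

In this section $Z$ is bounded, convex and symmetric about the origin, with $d_0>0$. For $B>0$ and $\Lambda\ge0$, define the minimax regret

$$\mathcal V_n(Z,B,\Lambda)=\inf\ \sup\ \big(\mathbb E\,S-L(u)\big).$$

The infimum is over all online algorithms, possibly randomized, with no restriction on their running time or on $\|w_i\|$. The supremum is over sequences of $n$ examples with feature differences in $Z$, and over $u$ with $\|u\|\le B$ and $L(u)\le\Lambda$.

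**Theorem 2.** *Let $\Psi=\inf_{N\ge1}\big(\Lambda/\sqrt N+B\sqrt{T_N}\big)$, where $N$ ranges over the integers. Then*

$$\Psi/51\ \le\ \mathcal V_n(Z,B,\Lambda)\ \le\ 122\,\Psi .$$

Let $\mathcal V_n^{1}(Z,B)$ be the corresponding minimax regret when the costs lie in $[0,1]$ and $L(u)$ is unconstrained.

**Theorem 3.** *Assume $Bd_0\ge1$, and let $\kappa$ be the largest integer $k$ with $k^2\le B^2W_k$. Then*

$$\frac1{80}\min\{n,\sqrt{n\kappa}\}\ \le\ \mathcal V_n^{1}(Z,B)\ \le\ 246\min\{n,\sqrt{n\kappa}\}.$$

*The lower bound holds for two classes and zero-one costs.*

Since $W_k/k$ is nonincreasing, $k^2\le B^2W_k$ holds exactly for $1\le k\le\kappa$. Also $\lfloor Bd_0\rfloor\le\kappa\le B^2d_0^2$.

Both lower bounds need vectors of $Z$ whose scores can be prescribed one after another. The next proposition provides them, with margins that collect all the widths.

**Proposition 3.** *Let $k\ge1$ and $0\le b\le B\sqrt{W_k}/7$. There are numbers $b_0,\dots,b_{k-1}\ge0$ with sum $b$, and maps $\hat z_m=\hat z_m(\sigma_0,\dots,\sigma_{m-1})\in Z$, with the following property. For every $\sigma\in[-1,1]^k$, some $u$ with $\|u\|\le B$ satisfies $\langle u,\hat z_m\rangle=\sigma_mb_m$ for all $m<k$.*

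*Proof.* Indices with $d_m=0$ receive $b_m=0$ and $\hat z_m=0$, and are omitted below. For the others, choose $y_m\in Z$ successively so that

$$r_m=\mathrm{dist}\big(y_m,\mathrm{span}(y_0,\dots,y_{m-1})\big)\ge d_m/\sqrt2 .$$

Let $g_m$ be their Gram–Schmidt unit vectors. We give two constructions.

The first takes $\hat z_0=y_0$, $b_0=Br_0$ and $u=\sigma_0Bg_0$, with all other $\hat z_m$ and $b_m$ equal to zero. Its margins sum to $b'\ge Bd_0/\sqrt2$. This suffices if $W_k=d_0^2$.

Otherwise let $r^2=\sum_{1\le m<k}r_m^2>0$. The second construction takes $\hat z_0=0$, $b_0=0$ and

$$u=\frac B{\sqrt2}\Big(g_0+\sum_{1\le m<k}\frac{\sigma_mr_m}{r}\,g_m\Big),$$

so that $\|u\|\le B$. For $m\ge1$, let $u^{<m}$ be the part of this expansion along $g_0,\dots,g_{m-1}$. Set

$$\tau_m=\frac{\langle u^{<m},y_m\rangle}{Br_0/\sqrt2},\qquad\hat z_m=\frac{y_m-\tau_my_0}{3}.$$

These depend only on earlier coordinates of $\sigma$. We have $|\tau_m|\le\sqrt2\,d_0/r_0\le2$, so $\hat z_m\in Z$. Since $\langle u,y_0\rangle=Br_0/\sqrt2$ and $g_l\perp y_m$ for $l>m$,

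$$\langle u,\hat z_m\rangle=\sigma_mb_m\qquad\text{with}\qquad b_m=\frac{Br_m^2}{3\sqrt2\,r}.$$

These margins sum to $b''=Br/(3\sqrt2)\ge B\sqrt{W_k-d_0^2}/6$.

As $2b'^2+36b''^2\ge B^2W_k$, one of the two sums is at least $B\sqrt{W_k/38}\ge b$. Shrinking all $\hat z_m$ and $b_m$ by a common factor makes the sum equal to $b$. ∎

**The random sequences.** Following the block construction of [14], we use each $\hat z_m$ during a phase of several rounds. An example of phase $m$ has two classes, a cost $\Delta$, and feature difference $\xi\hat z_m$. The multipliers $\xi\in[-1,1]$ are independent with mean zero. The loss is $[\Delta-\xi\langle w,\hat z_m\rangle]_+$, so every algorithm loses at least $\Delta$ per round in expectation.

At the end of the phase, $\sigma_m$ is chosen as a function of the sum $Y_m$ of its multipliers. The comparator is the vector $u$ of proposition 3. The sequence does not depend on the algorithm, so a lower bound on its expected regret also holds for some fixed sequence. We use Hölder's inequality in the form

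$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{13}$$

*Proof of theorem 2.* The upper bound follows from corollary 1.

For the lower bound, write $G(N)=B\sqrt{T_N}$. Fix $N\le n$, and let $k=\lfloor n/N\rfloor$ and $b=\min\{B\sqrt{W_k}/7,\ \Lambda/N\}$. Phase $m$ has $N$ rounds, cost $b_m$, and uniform signs $\xi$. Put $\sigma_m=\mathrm{sign}\,Y_m$. Any remaining rounds have identically zero loss.

The comparator loses $b_m(N-|Y_m|)$ in phase $m$, so $L(u)\le Nb\le\Lambda$ always holds. Since $\mathbb EY_m^2=N$ and $\mathbb EY_m^4\le3N^2$, inequality (13) shows that the expected regret is at least $b\sqrt{N/3}$. Using $T_N\le NW_k+Nd_k^2\le2NW_k$, we get

$$\mathcal V_n\ge\frac1{18}\min\{G(N),\ \Lambda/\sqrt N\}.\tag{14}$$

When $N=1$ the comparator has zero loss. We may then take $b=B\sqrt{W_n}/7$ for any $\Lambda$, which gives $\mathcal V_n\ge G(1)/7$.

If $G(1)\ge\Lambda$, then $\Psi\le2G(1)\le14\mathcal V_n$. Otherwise, let $N$ be the largest integer at most $n$ with $G(N)\le\Lambda/\sqrt N$. By (14), $G(N)\le18\mathcal V_n$. There are two cases.

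- If $N=n$, letting the index in the definition of $\Psi$ tend to infinity gives $\Psi\le Bd_0\sqrt n=G(n)\le18\mathcal V_n$.
- If $N<n$, maximality gives $\Psi\le2G(N+1)$. Since $T_{N+1}\le T_{2N}\le2T_N$, we obtain $\Psi\le2\sqrt2\,G(N)\le51\mathcal V_n$. ∎

*Proof of theorem 3.* If $n\le\kappa$, the constant choice $w_i=0$ has regret at most $n$. If $n>\kappa$, let $N=\lceil n/(\kappa+1)\rceil\le2n/(\kappa+1)$. Then

$$B^2T_N\le NB^2W_{\kappa+1}\le N(\kappa+1)^2\le4n\kappa .$$

It suffices to consider comparators with $L(u)\le L(0)\le n$. For these, corollary 1 bounds the regret by $\sqrt{2n\kappa}+244\sqrt{n\kappa}\le246\sqrt{n\kappa}$.

For the lower bound, let $k=\min\{\kappa,\lceil n/2\rceil\}$. Since $k\le\kappa$, proposition 3 applies with $b=k/7$. Put

$$\mu_m=\lceil b_m\rceil,\qquad N=\Big\lfloor\frac n{2k-1}\Big\rfloor\ge\max\Big\{1,\frac n{4k}\Big\}.$$

Phase $m$ has $\mu_mN$ rounds and cost $1$. The phases fit into $n$ rounds, because the integer $\sum_m\mu_m$ is less than $8k/7$, hence at most $2k-1$. Remaining rounds have feature difference zero and add no regret.

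In a nonempty phase, let $\xi=-1$ with probability $1/(\mu_m+1)$, and $\xi=1/\mu_m$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^4\le\mathbb E\xi^2=1/\mu_m$. Hence $\mathbb EY_m^2=N$ and $\mathbb EY_m^4\le3N^2+N\le4N^2$. By (13),

$$\mathbb E[Y_m]_+=\tfrac12\mathbb E|Y_m|\ge\sqrt N/4 .$$

Take $\sigma_m=1$ if $Y_m>0$, and $\sigma_m=0$ otherwise. Since $b_m\xi\le1$, the comparator loses exactly $\mu_mN-b_m[Y_m]_+$ in this phase. The expected regret is therefore at least

$$\frac k7\cdot\frac{\sqrt N}4\ge\frac{\sqrt{nk}}{56}\ge\frac1{80}\min\{n,\sqrt{n\kappa}\}.\qquad∎$$

## 6 Comparisons

### 6.1 Dual Ascent with Reprocessing

Consider an algorithm that maintains a feasible dual point on the examples seen so far and uses its weight vector. Call it *ascending* if each round increases the dual at least as much as the exact ProcessNew step of [1]. With two classes, the full dual is (3) and this step sets $\alpha_i=\min\{C,\lambda_i/\|z_i\|^2\}$. Passive-aggressive learning [15], exact retraining, and OLaRank as analysed in [1] with any number of Reprocess steps are all ascending.

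**Proposition 4.** *Let $n\ge2$ and $R=B\sqrt\rho\ge1$. For every $C$, there is a one-dimensional problem with two classes and zero-one costs on which every ascending algorithm has cumulative regret at least $\frac13\min\{n,R\sqrt n\}$ against some $u$ with $|u|\le B$.*

*Proof.* First let the feature differences alternate between $r$ and $-r$, where $r^2=\min\{\rho,1/C\}$. On every prefix, setting all coefficients to $C$ maximizes the dual: it gives $w\in\{0,Cr\}$, and all partial derivatives are at least $1-Cr^2\ge0$. All maximizers share the same $w$, by strict concavity of $-\|w\|^2/2$.

By induction, ProcessNew sets $\alpha_i=C$ and reaches the optimal value in each round, so any ascending algorithm does too. Its losses thus alternate between $1$ and $1+Cr^2$. Its regret against $u=0$ is

$$\lfloor n/2\rfloor\min\{\rho C,1\}.\tag{15}$$

This proves the claim when $C\ge B/\sqrt{\rho n}$.

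For smaller $C$, let every feature difference be $1/B$. Then $u=B$ has zero loss. Feasibility gives $w_i\le C(i-1)/B$, so

$$S\ge\sum_{i=0}^{n-1}[1-Ci/B^2]_+\ge\tfrac12\min\{n,B^2/C\}\ge\tfrac12\min\{n,R\sqrt n\}.\qquad∎$$

In one dimension $\kappa=\lfloor R\rfloor$, so ELaRank improves on every ascending algorithm by a factor of order $\sqrt R$ once $n\ge R^2$.

There is also a separation for fixed $C$. By (15), the average regret of an ascending algorithm need not vanish. For ELaRank, suppose that the costs are bounded and that $d_m\to0$. Then $T_N/n\to0$ for each $N$, and corollary 1 gives $\limsup_n\mathrm{regret}(n,u)\le0$ for every $u$ and every $C$.

### 6.2 Dimension-Based Bounds

Let $Q=B(\sum_md_m^2)^{1/2}$. Theorem 2 implies, with universal constants,

$$\sup_n\mathcal V_n(Z,B,\Lambda)\asymp Q+\sqrt{Q\Lambda},\tag{16}$$

where both sides are infinite if $Q$ is. To see this, note first that $\Psi\ge B\sqrt{T_1}\to Q$ as $n\to\infty$. For finite $Q$, put $N_0=\max\{1,\lceil\Lambda/Q\rceil\}$. The upper bound follows from $B^2T_{N_0}\le N_0Q^2$. The lower bound for $\Lambda>Q$ follows from $\Psi\ge\min\{\Lambda/\sqrt{N_0},B\sqrt{T_{N_0}}\}$ and $B^2T_{N_0}\to N_0Q^2$.

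For a ball of $\mathbb R^D$, we have $Q=R\sqrt D$. This is the regime studied in [8,9,10], and we claim no novelty for this case of (16). It shows that a horizon-free bound depending only on $R$, $\Lambda$ and the rank cannot be smaller in order than $R\sqrt D$. On the full-rank ellipsoid with semi-axes $1,\frac12,\dots,\frac1D$, however, $Q\le1.3R$ for every $D$. Thus (16) gains a factor of order $\sqrt D$ in the first term and $D^{1/4}$ in the second.

### 6.3 Kernels

The following table evaluates theorems 2 and 3 when $d_m\asymp(m+1)^{-\zeta}$, $B\ge2$ and $n\ge\max\{2,\kappa\}$. The constants may depend on the width profile. In every row, bound (1) gives only the rates of the first row.

| Decay | Average regret, costs in $[0,1]$ | Cumulative regret, general costs, $\Lambda=0$ |
|---|---|---|
| $\zeta=0$ | $B/\sqrt n$ | $B\sqrt n$ |
| $0<\zeta<1/2$ | $B^{1/(1+2\zeta)}/\sqrt n$ | $Bn^{1/2-\zeta}$ |
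| $\zeta=1/2$ | $B^{1/2}(\ln B)^{1/4}/\sqrt n$ | $B\sqrt{\ln n}$ |
| $\zeta>1/2$ | $\sqrt{B/n}$ | $B$ |

The last row holds whenever the widths are square summable. An example is the sequence model of [1] with bounded sequence length and a Gaussian kernel on tokens from a bounded subset of $\mathbb R^p$. Truncating the Taylor expansion of the kernel at degree $r$ gives a subspace of dimension $O(r^p)$, with an error that decays faster than exponentially in $r$.

Theorem 1 also applies when the features are only close to a subspace on average. Let $Z$ be the ball of radius $\sqrt\rho$ in the span of the top $k$ eigenvectors of $\frac1n\sum_iz_iz_i^\top$. Let $\rho_k$ be the sum of the remaining eigenvalues. With $t=0$ and $\theta=1/3$, bound (12) gives, for all $k$ and $\eta$ at once,

$$\mathrm{regret}(n,u)\le\frac{\|u\|^2}{2nC}+6C\rho_k+\frac{\eta S}{n}+\frac{459\,\rho Ck}{\eta^2n}.$$

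## 7 Conclusion

The Kolmogorov widths of the feature differences determine the minimax hinge regret of one-pass training up to universal constants. ELaRank attains the nontrivial rates with one inference call per example, and only the scalar $C$ needs tuning.

The lower bounds concern algorithms that commit to a weight vector before each example, as in [1], and they allow examples from the whole convex symmetric set $Z$. Our constants are not optimized. The worst-case running time is cubic in $n$, and we leave open whether the same guarantees are possible in linear time.

## References

1. Bordes, A., Usunier, N., Bottou, L.: Sequence labelling SVMs trained in one pass. In: ECML PKDD (2008)
2. Shalev-Shwartz, S., Singer, Y.: A primal-dual perspective of online learning algorithms. Machine Learning 69, 115–142 (2007)
3. Chen, K., Orabona, F.: Generalized implicit follow-the-regularized-leader. In: ICML (2023)
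4. van der Hoeven, D.: Exploiting the surrogate gap in online multiclass classification. In: NeurIPS (2020)
5. Sakaue, S., Bao, H., Tsuchiya, T., Oki, T.: Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. In: COLT (2024)
6. Dewasurendra: Preprint on multiscale reward hedging (2026), as described in [7,8]
7. Cai, Y., Gupta, A., Gupta, V., Guruganesh, G., Jiang, Y., Liaw, C., Mehta, A., Paes Leme, R., Velegkas, G., Wang, D.: Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440 (2026)
8. Sakaue, S.: Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978 (2026)
9. Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., Woodruff, D.P.: Optimal and efficient online inverse optimization. arXiv:2610.08735 (2026)
10. Sakaue, S.: Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572 (2026)
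11. Cauwenberghs, G., Poggio, T.: Incremental and decremental support vector machine learning. In: NIPS (2000)
12. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Machine Learning 69, 169–192 (2007)
13. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constructive Approximation 37, 455–466 (2013)
14. Ben-David, S., Pál, D., Shalev-Shwartz, S.: Agnostic online learning. In: COLT (2009)
15. Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., Singer, Y.: Online passive-aggressive algorithms. Journal of Machine Learning Research 7, 551–585 (2006)
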